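# AGNOSTIC LEARNING OF BOOLEAN FUNCTIONS WITH NEURAL NETWORKS: LOGARITHMIC ITERATION BOUNDS ON THE HINGE LOSS UNDER EVERY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On the uniform hypercube, gradient descent on a random ReLU network is known to reach error $\epsilon$ in $n^{O(k)}\log(1/\epsilon)$ iterations for parities on the hinge loss, and for part of the degree $k$ Fourier spectrum on the mean squared loss. A logarithmic bound for general targets on the hinge loss was left open. We prove one, agnostically and under every distribution on the hypercube. After $n^{O(k)}\log(1/\epsilon)$ iterations the network competes, on either loss, with all degree $k$ polynomials, however large their coefficients. In particular it learns all degree $k$ polynomial threshold functions, with no margin assumption. The width is independent of $\epsilon$ and optimal up to a logarithmic factor among fixed hidden layers. We add one linear layer to the network and two penalty terms to the loss, and run plain gradient descent with learning rates chosen before the data are seen. The proof shows that every seven iterations perform one step of the ellipsoid method. We also show that training the output layer alone needs polynomially many iterations in $1/\epsilon$. This holds for all nonincreasing learning rates on the hinge loss, and for all predetermined learning rates on the mean squared loss.

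## 1 INTRODUCTION

Low degree polynomials on $\{-1,1\}^n$ are a standard test for the theory of neural network training. Most guarantees for them take $\mathrm{poly}(1/\epsilon)$ iterations. The paper *Learning Boolean functions with neural networks*, cited below as [LBF], obtains $n^{O(k)}\log(1/\epsilon)$ iterations with width and sample size $n^{O(k)}\mathrm{poly}(1/\epsilon)$. On the mean squared loss, its ReLU network competes with degree $k$ polynomials supported on even degrees and degree one. On the hinge loss, it learns a single noiseless parity. Both results need uniform inputs and odd $n\ge 2k^2$. That paper asks for a logarithmic bound for all Boolean functions on losses such as the hinge loss, and for networks that reach every Fourier coefficient.

The analysis in [LBF] uses that parities are eigenfunctions of the expected update. This fails under other distributions, where the problem can be exponentially ill-conditioned. It also gives no control of the hinge loss for general targets, where the loss is not smooth and the set of samples contributing to the gradient keeps changing.

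In this work we remove these restrictions. Let $D=\sum_{i\le k}\binom ni$. For every $1\le k\le n$ and every distribution of labeled examples, a ReLU network of width $O(D\log D)$, trained on $O(D/\epsilon^2)$ samples for $n^{O(k)}\log(1/\epsilon)$ iterations, has expected loss within $\epsilon$ of the best degree $k$ polynomial. This holds on the hinge loss and on the mean squared loss. It follows from a theorem about arbitrary, possibly nonsmooth, convex functions of at most quadratic growth.

Our training procedure differs from that of [LBF]. The hidden units have biases, the output weights are written as $v+\gamma Ba$ with $v,B,a$ all trained, and the objective has two penalty terms. We return the iterate of least training loss and truncate its predictions to $[-1,1]$. The optimizer is plain gradient descent on one fixed objective, with one data-independent sequence of positive learning rates. It uses no momentum, normalization, projection or noise. Every iterate computes a ReLU network with one hidden layer. Some change of procedure is necessary, since we prove that the procedure of [LBF] fails the stronger guarantee on both losses.

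## 2 RELATED WORK

The closest results are Theorems 4.2 and 4.4 of [LBF], which build on the analysis of Vempala & Wilmes (2019) on the sphere. Mei et al. (2022) determine the asymptotic width and sample size of random feature ridge regression under the uniform distribution. For arbitrary distributions and convex Lipschitz losses, Daniely (2017) shows that stochastic gradient descent competes with constant degree polynomials with polynomially bounded coefficients. Both the width and the number of iterations are $\mathrm{poly}(n/\epsilon)$. He names decision lists and polynomial threshold functions with unrestricted coefficients as efficiently learnable classes that his result does not cover. Corollary 4.2 covers both.

Abbe & Sandon (2020) and Abbe et al. (2021) show that gradient descent on a suitable network can simulate any efficient learner, including one based on cutting planes. Their networks contain a circuit for the learner, and their size is polynomial in its running time. Here the trained part is a linear head on a random ReLU layer, and its size is independent of the accuracy, the sample size and the number of iterations. Learnability by convex programming is classical; see Kalai et al. (2008) for polynomial regression. Our contribution concerns what gradient descent on a shallow network achieves.

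The idea that a linear layer acts as a preconditioner is due to Arora et al. (2018). Wang et al. (2023) use diagonal linear networks for linear programming, with rates that depend on the instance. Without reparametrization, predetermined learning rates give only polynomial rates on general smooth convex problems (Arjevani & Shamir, 2016; Ma & Chen, 2026). Theorem 4.4 builds on the polynomial method of Arjevani and Shamir. We know of no earlier bound for gradient descent on a linear head that is logarithmic in $1/\epsilon$ uniformly over nonsmooth convex losses.

The ellipsoid method is due to Yudin & Nemirovski (1976) and Shor (1977), and our volume argument with rounding errors is the standard one (Grötschel et al., 1988). The form $v+\gamma Ba$ with $a$ started at zero resembles the adapters of Hu et al. (2022). Taking a gradient after a normalized displacement recalls Foret et al. (2021). Sparse random hidden units were used for parities by Edelman et al. (2023).

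## 3 PRELIMINARIES AND SETTING

Fix $1\le k\le n$ and write $\chi_S(x)=\prod_{i\in S}x_i$. Let $\mathcal P_k$ be the space of polynomials $p=\sum_{|S|\le k}\widehat p(S)\chi_S$, with $\|p\|_2^2=\sum_S\widehat p(S)^2$. Its dimension $D$ satisfies $\max(n+1,2^k)\le D\le(n+1)^k$. Vectors carry the Euclidean norm and matrices the operator norm. The letters $C,c$ denote positive absolute constants.

Examples $(x,y)$ come from an arbitrary distribution with $x\in\{-1,1\}^n$. The hinge loss is $\ell(z,y)=\max(0,1-yz)$ with $y\in\{-1,1\}$. The mean squared loss is $\ell(z,y)=(z-y)^2$ with $y\in[-1,1]$. Let $\mathcal L(f)=\mathbb E\,\ell(f(x),y)$, let $\widehat{\mathcal L}$ be its average over $N$ independent samples, and let $\mathrm{OPT}_k=\inf_{p\in\mathcal P_k}\mathcal L(p)$. We write $[f]$ for $f$ truncated to $[-1,1]$. Truncation increases neither loss.

Let $\sigma(z)=\max(0,z)$, let $0<\delta\le1/2$, and put $m_0=\lceil 8D\ln(D/\delta)\rceil$. We consider two random hidden layers $\phi_1,\dots,\phi_m$, both frozen during training.

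- **Sparse layer.** Draw $m_0$ independent uniform vectors $u\in\{-1,0,1\}^n$ with exactly $k$ nonzero entries. The units are $\sigma(u\cdot x-k+1)$. Put $m=m_0$ and $d=D$.
- **Dense layer.** Draw $m_0$ independent uniform vectors $u\in\{-1,1\}^n$, as in [LBF]. The units are $\sigma(u\cdot x-b)/(2n+2)$ for $b\in\{-n-2,-n,\dots,n-2\}$. Put $m=d=(n+1)m_0$.

In both cases the units take values in $[0,1]$ and span a space of dimension at most $d$.

**Fact 3.1.** *For either loss and every sample, $\widehat{\mathcal L}$ has a minimizer $p$ over $\mathcal P_k$ with $\|p\|_2\le\sqrt N D^D$.*

*Proof.* Let $r$ be the rank of the matrix $(\chi_S(x_i))_{i,S}$, and let $A$ consist of $r$ independent columns. It suffices to minimize over coefficient vectors $\alpha\in\mathbb R^r$ for these columns.

For the mean squared loss, the optimal $A\alpha$ is a projection of the label vector, so its entries have magnitude at most $\sqrt N$. The hinge loss is affine and nonnegative on each closed cell of the arrangement of hyperplanes $(A\alpha)_i=y_i$. These cells contain no line, so the minimum is attained at a vertex.

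In both cases $A'\alpha=b$ for an invertible $r\times r$ sign matrix $A'$ and a vector with $\|b\|_\infty\le\sqrt N$. Since $|\det A'|\ge1$, Cramer's rule and Hadamard's inequality give $\|\alpha\|\le\sqrt N r^{(r+1)/2}\le\sqrt ND^D$. □

**Fact 3.2** (Tropp, 2012, Theorem 1.1). *Let $z_1,\dots,z_{m_0}\in\mathbb R^D$ be independent, with $\mathbb Ez_iz_i^\top=I$ and $\|z_i\|^2\le D$. Then $\sum_iz_iz_i^\top\succeq(m_0/2)I$ except with probability at most $De^{-m_0/(8D)}\le\delta$.*

On this event every $z\in\mathbb R^D$ equals $\sum_i\alpha_iz_i$ for some $\alpha$ with $\|\alpha\|\le\sqrt{2/m_0}\,\|z\|$.

**Fact 3.3.** *Let $V$ be a vector space of functions of dimension at most $d$. For either loss and every $\delta'\in(0,1)$, with probability at least $1-\delta'$,*
$$\sup_{f\in V}\big|\mathcal L([f])-\widehat{\mathcal L}([f])\big|\le C\sqrt{(d+\ln(1/\delta'))/N}.$$

This is the standard bound for VC-subgraph classes. The truncated class has empirical $L^2$ covering numbers $(C/\rho)^{Cd}$ at scale $\rho$ (van der Vaart & Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18). On $[-1,1]$ both losses are $4$-Lipschitz and bounded by $4$, so Dudley's and McDiarmid's inequalities apply.

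Our penalty function and its gradient, in any dimension, are
$$\Omega(z)=\tfrac12\Big(\sqrt{1+\|z\|^2}-1\Big)^2,\qquad \psi(z)=\nabla\Omega(z)=z-\frac{z}{\sqrt{1+\|z\|^2}}.$$
The penalty is quartic near zero and acts like weight decay far from zero.

**Fact 3.4.**

1. *$\Omega$ is convex, $0\le\Omega(z)\le\|z\|^4/8$, $\|\psi(z)\|\le\|z\|^3/2$, and $\psi$ is $1$-Lipschitz.*
2. *The vector $z-\psi(z)$ has norm at most $1$. For $z\neq0$ it is within $1/(2\|z\|^2)$ of $z/\|z\|$.*
3. *For a unit vector $\xi$ and a scalar $s$, $\psi(s\xi)=\psi(s)\xi$. If $h>0$ and $s=\sqrt{1+2h}/h$, then $\psi(s)=s/(1+h)$.*

*Proof.* The function $\sqrt{1+\|z\|^2}-1$ is nonnegative, and its Hessian lies between $0$ and $I$. This gives convexity and the Lipschitz bound. The other inequalities follow from $\sqrt{1+t}-1\le t/2$ and $1-(1+t)^{-1/2}\le t/2$. In part 3, $\sqrt{1+s^2}=(1+h)/h$. □

### 3.1 TRAINING PROCEDURES

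#### 3.1.1 Output layer training

The network is $f=\sum_j\alpha_j\phi_j$. Gradient descent on $\alpha$ starts at zero and uses rates $\eta_0,\eta_1,\dots$. The procedure of [LBF] is the case of a constant rate and units proportional to $\sigma(u\cdot x)$, with independent uniform $u\in\{-1,1\}^n$.

#### 3.1.2 Factored training

We first define the procedure for a convex function $L:\mathbb R^m\to\mathbb R$, where $m\ge2$, and an accuracy $\epsilon_0\in(0,1]$. With an absolute constant $C_*$ fixed in Appendix A.1, set
$$H=(2m/\epsilon_0)^{C_*},\qquad \beta=1-\sqrt{\tfrac{m-1}{m+1}},\qquad\gamma=\sqrt\beta\,H^{-3}.$$
The parameters are $v,a\in\mathbb R^m$ and $B\in\mathbb R^{m\times m}$. The objective is
$$\Phi(v,B,a)=L(w)+H^3\,\Omega(w/H)+H^{11}\,\Omega(a),\qquad w=v+\gamma Ba.\tag{1}$$
Start from $v=a=0$ and $B=(H^2/\gamma)I$, and update all parameters simultaneously:
$$(v,B,a)\leftarrow(v,B,a)-\tau H^{-11}\,\nabla\Phi(v,B,a).\tag{2}$$
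Where $L$ is not differentiable, any subgradient of $L$ may be used in the chain rule.

To specify the numbers $\tau$, put
$$\omega=\frac1{16m(m+1)},\qquad q=\frac m{\sqrt{m^2-1}},\qquad J=\big\lfloor4m(m+1)\ln(12/\epsilon_0)\big\rfloor+1,$$
$$r_j=2(qe^{3\omega})^j,\qquad h_j=\frac{r_j}{m+1},\qquad s_j=\frac{\sqrt{1+2h_j}}{h_j}.$$
There are $J$ rounds of seven iterations. In round $j=0,\dots,J-1$, the successive values of $\tau$ are
$$H^{10},\quad1,\quad\frac{1+s_j}{\psi(1)},\quad\frac{H^8}{\psi(s_j)},\quad1,\quad1,\quad\frac1{\psi(1)}.\tag{3}$$
They depend only on $m$ and $\epsilon_0$. The output is the iterate $w$ with the least value of $L$.

To train a network with *norm parameter* $M\ge1$ and *accuracy* $\epsilon\in(0,1/2]$, set
$$R=D^5M,\qquad f_w=R\sum_{j=1}^mw_j\phi_j,\qquad L(w)=\frac{\widehat{\mathcal L}(f_w)}{2mR^2},\qquad\epsilon_0=\frac\epsilon{2mR^2}.$$
We denote the output network by $f_{\rm out}$.

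The chain rule gives the following form of (2).

**Proposition 3.5.** *Let $F(w)=L(w)+H^3\Omega(w/H)$ and $E=\gamma B/H^2$, so that $w=v+H^2Ea$ and initially $E=I$. If $G$ is the subgradient of $F$ used at $w$, then*
$$\begin{aligned}v^+&=v-\tau H^{-11}G,\\ E^+&=E-\tau\beta H^{-19}Ga^\top,\\ a^+&=a-\tau\psi(a)-\tau H^{-9}E^\top G.\end{aligned}\tag{4}$$

## 4 RESULTS

**Theorem 4.1.** *With probability at least $1-\delta$ over the sparse or dense layer, the following holds for both losses, every distribution, every $N$ and every $\epsilon\in(0,1/2]$. Factored training with $M=\sqrt ND^D$ takes*
$$T=O\big(m^2(D\log D+\log(mN/\epsilon))\big)$$
*iterations, and its output has these properties.*

1. *For every sample, $\widehat{\mathcal L}(f_{\rm out})\le\min_{p\in\mathcal P_k}\widehat{\mathcal L}(p)+\epsilon$.*
2. *If $N\ge Cd/\epsilon^2$, then $\mathbb E\,\mathcal L([f_{\rm out}])\le\mathrm{OPT}_k+2\epsilon$, where the expectation is over the sample.*
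3. *Suppose $p\in\mathcal P_k$ has loss at most $\Gamma\ge1$ almost surely, and $N\ge C(d+\Gamma^2\log(1/\delta))/\epsilon^2$. Then $\mathcal L([f_{\rm out}])\le\mathcal L(p)+2\epsilon$ with probability at least $1-\delta$ over the sample.*

*Proof.* Part 1 and the bound on $T$ follow from Theorem 4.8, Examples 4.6 and 4.7, and Fact 3.1. Let $Z$ be the supremum in Fact 3.3 for the span of the units. For every $p\in\mathcal P_k$,
$$\mathcal L([f_{\rm out}])\le\widehat{\mathcal L}(f_{\rm out})+Z\le\widehat{\mathcal L}(p)+\epsilon+Z.$$
Integrating Fact 3.3 gives $\mathbb EZ=O(\sqrt{d/N})$. Since $\mathbb E\widehat{\mathcal L}(p)=\mathcal L(p)$, part 2 follows. For part 3, Fact 3.3 and Hoeffding's inequality bound $Z$ and $\widehat{\mathcal L}(p)-\mathcal L(p)$ by $\epsilon/2$, each with probability at least $1-\delta/2$. □

For constant $\delta$ and $N=n^{O(k)}/\epsilon^2$, the number of iterations is $n^{O(k)}\log(1/\epsilon)$. The setting of [LBF] has $x$ uniform and $y=g(x)$, where we scale $g$ into $[-1,1]$. On the mean squared loss, part 3 then applies to the whole degree $k$ part of $g$ with $\Gamma=4D$, because that part is bounded by $\sqrt D$.

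The sparse layer has nearly the least possible width. If a fixed layer approximates each target $\chi_S/2$ with $|S|\le k$ to every accuracy under the uniform distribution, even after truncation, then its span contains these targets. Hence it has at least $D$ units.

**Corollary 4.2.** *Suppose $y=\mathrm{sign}\,p(x)$ for some nowhere vanishing $p\in\mathcal P_k$, and $x$ has any distribution. Train on the hinge loss as in Theorem 4.1, with $N=\lceil C(d+\log(1/\delta))/\epsilon^2\rceil$. With probability at least $1-2\delta$, the classifier $\mathrm{sign}\,f_{\rm out}$ has error at most $2\epsilon$.*

*Proof.* A multiple of $p$ has zero hinge loss. Apply part 3 with $\Gamma=1$, and bound the classification error by $\mathcal L([f_{\rm out}])$. □

For $k=1$ and constant $\delta$, this learns all halfspaces on the hypercube, including decision lists. The width is $O(n\log n)$, and the number of iterations is $O(n^2\log^2n\,(n\log n+\log(1/\epsilon)))$.

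The next two theorems show that output layer training does not satisfy Theorem 4.1, already for $k=1$. The first uses the network and data model of [LBF].

**Theorem 4.3.** *Let $T\ge1$, $m\ge Cn^2$ and $\min(N,2^n)\ge Cn^2T^2$. Consider output layer training on the hinge loss, with $m$ units $\sigma(u\cdot x)$ and $N$ samples, where the $u$ and $x$ are independent and uniform on $\{-1,1\}^n$. For all rates $\eta_0\ge\dots\ge\eta_{T-1}\ge0$, there is a target $g:\{-1,1\}^n\to\{-1,1\}$ such that, with probability at least $0.9$,*
$$\min_{t\le T}\mathcal L([f_t])\ge\mathrm{OPT}_1+\frac c{\sqrt n\,T}.$$

**Theorem 4.4.** *Let $T\ge2$ and $n\ge C\log T$. Fix any hidden units and any real rates $\eta_0,\dots,\eta_{T-1}$. There is a distribution with $\mathrm{OPT}_1=0$ on which output layer training with exact gradients of the population mean squared loss has $\min_{t\le T}\mathcal L([f_t])\ge T^{-C}$.*

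*Proof of Theorems 4.3 and 4.4.* See Appendices A.2 and A.3. □

We now isolate the property of the hidden layer that Theorem 4.1 uses.

**Definition 4.5.** *Units $\phi_1,\dots,\phi_m:\{-1,1\}^n\to[0,1]$ are **$k$-complete** if every $p\in\mathcal P_k$ equals $\sum_j\alpha_j\phi_j$ for some $\alpha$ with $\|\alpha\|\le D^5\|p\|_2$.*

**Example 4.6.** *The sparse layer is $k$-complete with probability at least $1-\delta$.* Its units are indicators of subcubes:
$$\sigma(u\cdot x-k+1)=\prod_{i:u_i\ne0}\frac{1+u_ix_i}2=2^{-k}\sum_{|S|\le k}\chi_S(u)\chi_S(x).$$
Let $\pi_S\ge1/D$ be the probability that $S$ lies in the support of $u$, and let $z_u=(\chi_S(u)/\sqrt{\pi_S})_S$. Then $\mathbb Ez_uz_u^\top=I$. By symmetry $\|z_u\|^2$ is constant, so it equals $D$. Apply Fact 3.2 to $z=(2^k\widehat p(S)/\sqrt{\pi_S})_S$. The resulting coefficients represent $p$ and have norm at most $2^k\sqrt{2D/m_0}\,\|p\|_2\le D\|p\|_2$.

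**Example 4.7.** *The dense layer is $k$-complete with probability at least $1-\delta$.* The sum $\sum_{|S|\le k}\chi_S(u)\chi_S(x)$ is symmetric in the signs $u_ix_i$. It therefore equals $\kappa(u\cdot x)$ for a function $\kappa$ on $\{-n,-n+2,\dots,n\}$ with $|\kappa|\le D$. Fact 3.2 with $z_u=(\chi_S(u))_S$ gives $p(x)=\sum_u\alpha_u\kappa(u\cdot x)$ with $\|\alpha\|\le\|p\|_2$.

Set $\kappa=0$ below $-n$. Piecewise linear interpolation gives
$$\kappa(t)=\sum_b\frac{\kappa(b+2)-2\kappa(b)+\kappa(b-2)}2\,\sigma(t-b),$$
where $b$ runs over the $n+1$ biases. Each coefficient has magnitude at most $2D$. Thus $p$ has a representation of norm at most $4(n+1)^{3/2}D\|p\|_2\le D^5\|p\|_2$.

The following result applies to any such layer. It also covers, for example, the logistic, absolute and squared hinge losses.

**Theorem 4.8.** *Let the units be $k$-complete. Let $\ell(z,y)$ be convex in $z$, with all subgradients bounded by $2(1+|z|)$. For every sample, factored training with norm parameter $M$ and accuracy $\epsilon$ takes $O(m^2\log(mM/\epsilon))$ iterations and gives*
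$$\widehat{\mathcal L}(f_{\rm out})\le\min_{p\in\mathcal P_k,\ \|p\|_2\le M}\widehat{\mathcal L}(p)+\epsilon.$$

*Proof.* Completeness gives $m\ge D\ge2$, and each $p$ in the minimum equals $f_w$ for some $\|w\|\le1$. Subgradients of $w\mapsto\widehat{\mathcal L}(f_w)$ have norm at most
$$2(1+R\sqrt m\,\|w\|)R\sqrt m\le2mR^2(1+\|w\|).$$
Now apply Theorem 4.9. □

**Theorem 4.9.** *Let $L:\mathbb R^m\to\mathbb R$ be convex, and suppose every subgradient at $w$ has norm at most $1+\|w\|$. Within $7J=O(m^2\log(2/\epsilon_0))$ iterations, (2) reaches a point with*
$$L(w)\le\min_{\|w'\|\le1}L(w')+\epsilon_0.$$
*This remains true if each update of $v$, $B$ and $a$ has an arbitrary additive error of norm at most $H^{-4}$.*

*Proof.* See Appendix A.1. □

Here is the idea of the proof. At the start of a round $a$ is nearly zero, and we regard $w$ and $E$ as the center and shape of an ellipsoid. The penalty on $a$ is flat near zero, so the first iteration writes a large multiple of $-E^\top G$ into $a$. By Fact 3.4, a step with $\tau=1$ sends any long vector almost to the unit sphere. Hence the second iteration produces $a\approx-\xi$, where $\xi=E^\top G/\|E^\top G\|$.

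The length of $a$ is now known in advance, so predetermined rates can move $a$ to any chosen multiple of $\xi$. For such $a$ the vector $w$ is so large that its penalty dominates the loss, and the gradient is a known multiple of $E\xi$. By (4), $v$ then moves along $E\xi$ and $E$ moves along $E\xi\xi^\top$. These are the two updates of the ellipsoid method. The last two iterations normalize $a$ again and return it to zero.

The main lemma makes this precise.

**Lemma 4.10.** *There is an absolute constant $C_1$ with the following property. In the setting of Theorem 4.9, let $(w,E,a)$ be the state at the start of round $j$, let $G$ be the subgradient used there, and let $h=h_j$. Suppose that $K\ge2$, $H\ge K^{C_1}$, $\|a\|\le H^{-7/2}$, and*
$$\|w\|,\ \|E\|,\ \|E^{-1}\|,\ 1/\|G\|,\ h,\ 1/h\ \le K.$$
*Put $\xi=E^\top G/\|E^\top G\|$. Then the state $(w',E',a')$ after the round satisfies $\|a'\|\le H^{-7/2}$ and*
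$$\|w'-(w-hE\xi)\|\le K^{C_1}/H,\qquad\|E'-E(I-\beta\xi\xi^\top)\|\le K^{C_1}/H.$$

## 5 CONCLUSION AND FUTURE DIRECTIONS

With one extra linear layer and two penalty terms, gradient descent competes with all degree $k$ polynomials in $n^{O(k)}\log(1/\epsilon)$ iterations. This holds on the hinge and mean squared losses, under every distribution, and at a width independent of $\epsilon$.

The penalties and the schedule were designed for the proof. The rates range over powers of $H$, which in Theorem 4.1 has $O(D\log D+\log(mN/\epsilon))$ bits, and we do not propose the procedure for practice. It would be interesting to know whether ordinary weight decay can replace the penalties, and whether a similar guarantee holds for the last iterate. We also leave open whether Theorem 4.3 extends to learning rates that are not monotone.

## REFERENCES

[LBF] Anonymous authors. Learning Boolean functions with neural networks. Manuscript under double-blind review.

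E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016.

S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

A. Daniely. SGD learns the conjugate kernel class of the network. *NeurIPS*, 2017.

B. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang. Pareto frontiers in deep feature learning: Data, compute, width, and luck. *NeurIPS*, 2023.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

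E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37, 2008.

J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

S. Mei, T. Misiakiewicz, and A. Montanari. Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration. *Applied and Computational Harmonic Analysis*, 59, 2022.

N. Z. Shor. Cut-off method with space extension in convex programming problems. *Cybernetics*, 13, 1977.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

S. Vempala and J. Wilmes. Gradient descent for one-hidden-layer neural networks: Polynomial convergence and SQ lower bounds. *COLT*, 2019.

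H. Wang, P. Ghosal, and R. Mazumder. Linear programming using diagonal linear networks. arXiv:2310.02535, 2023.

D. Yudin and A. Nemirovski. Informational complexity and efficient methods for the solution of convex extremal problems. *Ekonomika i Matematicheskie Metody*, 12, 1976.

## A APPENDIX

### A.1 CONVEX LOSS GUARANTEES

*Proof of Lemma 4.10.* In this proof $O(X)$ denotes a quantity of norm at most $K^CX$, and $\Theta(X)$ a number between $K^{-C}X$ and $K^CX$. Only finitely many absolute constants $C$ occur, and $C_1$ is chosen large after all of them.

A subscript $i$ denotes the state after $i$ iterations of the round. The letters $w,E,G$ without subscripts denote starting values. Put $s=s_j$. By Fact 3.4, both $s$ and $\psi(s)=s/(1+h)$ are $\Theta(1)$.

At the start, $v_0=w-H^2Ea_0=w+O(H^{-1})$. Fact 3.4(1) gives $\|G\|\le1+K+K^3/(2H)$, so $\|E^\top G\|=\Theta(1)$.

At any time $G_i=\nabla L(w_i)+H^2\psi(w_i/H)$. By Fact 3.4(2), the second term is within $H^2$ of $Hw_i$. Hence, whenever $v_i$ and $E_i$ are $O(1)$,
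$$G_i=H^3E_ia_i+O\big(H^2(1+\|a_i\|)\big).\tag{5}$$
We now apply (4) seven times, writing $\Delta v$ and $\Delta E$ for the increments. These increments show inductively that $v_i,E_i=O(1)$ throughout, and that $E_i=E+O(H^{-1})$ for $i\le4$.

*Iteration 1, $\tau=H^{10}$.* Both $\Delta v$ and $\Delta E$ are $O(H^{-1})$. Since $H^{10}\|\psi(a_0)\|\le H^{-1/2}$,
$$a_1=-HE^\top G+O(1).$$
Thus $\|a_1\|=\Theta(H)$ and $a_1/\|a_1\|=-\xi+O(H^{-1})$.

*Iteration 2, $\tau=1$.* By (5), $G_1=O(H^4)$, so $\Delta v=O(H^{-7})$ and $\Delta E=O(H^{-14})$. By Fact 3.4(2),
$$a_2=a_1-\psi(a_1)+O(H^{-5})=-\xi+O(H^{-1}).$$

*Iteration 3, $\tau=(1+s)/\psi(1)$.* Here $G_2=O(H^3)$, so $\Delta v=O(H^{-8})$ and $\Delta E=O(H^{-16})$. Since $\psi$ is Lipschitz,
$$a_3=-\xi+(1+s)\xi+O(H^{-1})=s\xi+O(H^{-1}).$$

*Iteration 4, $\tau=H^8/\psi(s)$.* Here $G_3=sH^3E\xi+O(H^2)$. Using $s/\psi(s)=1+h$, we get
$$\Delta v=-(1+h)E\xi+O(H^{-1}),\qquad\Delta E=O(H^{-8}).$$
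Also $\tau\psi(a_3)=H^8\xi+O(H^7)$ and $\tau H^{-9}E_3^\top G_3=O(H^2)$. Therefore
$$a_4=-H^8\xi+O(H^7).$$

*Iteration 5, $\tau=1$.* Here $G_4=-H^{11}E\xi+O(H^{10})$, so
$$\Delta v=E\xi+O(H^{-1}),\qquad\Delta E=-\beta E\xi\xi^\top+O(H^{-1}).$$
Since $\|a_4-\psi(a_4)\|\le1$, we have $a_5=H^2E^\top E\xi+O(H)$. As $\|E^\top E\xi\|\ge K^{-2}$, it follows that $\|a_5\|=\Theta(H^2)$.

*Iteration 6, $\tau=1$.* Here $G_5=O(H^5)$, so $\Delta v=O(H^{-6})$ and $\Delta E=O(H^{-12})$. Let $\zeta=a_5/\|a_5\|$. By Fact 3.4(2),
$$a_6=a_5-\psi(a_5)+O(H^{-4})=\zeta+O(H^{-4}).$$

*Iteration 7, $\tau=1/\psi(1)$.* Here $G_6=O(H^3)$, so $\Delta v=O(H^{-8})$ and $\Delta E=O(H^{-16})$. Since $\psi(\zeta)=\psi(1)\zeta$, we get $a_7=O(H^{-4})$.

For large $C_1$ this gives $\|a_7\|\le H^{-7/2}$. Summing the increments, and using $w_7=v_7+O(H^{-2})$, gives
$$w_7=w-hE\xi+O(H^{-1}),\qquad E_7=E(I-\beta\xi\xi^\top)+O(H^{-1}).$$
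Finally, update errors of norm at most $H^{-4}$ change each of $v,E,a$ by at most $H^{-4}$ per iteration. Every estimate of $v_i,E_i,a_i$ used above has an error term at least this large, so all of them remain valid. □

*Proof of Theorem 4.9.* Let $w^*$ minimize $L$ on the unit ball. Let $\mathcal B$ be the ball of radius $\rho=\epsilon_0/6$ around $w^*$. It lies in the ball of radius $2$ around the origin, on which $L$ is $3$-Lipschitz. By Fact 3.4(1), and since $H\ge8/\epsilon_0$,
$$F(w)\le L(w^*)+3\rho+2/H\le L(w^*)+3\epsilon_0/4\qquad(w\in\mathcal B).\tag{6}$$

In this proof $(w_j,E_j,a_j)$ is the state after $j$ rounds, and $G_j$ is the subgradient used there. Suppose, for a contradiction, that $L(w_j)>L(w^*)+\epsilon_0$ for all $j<J$. We prove the following by induction for $0\le j\le J$.

- (a) $\|a_j\|\le H^{-7/2}$ and $\|E_j\|\le1+j/J$.
- (b) $E_j$ is invertible, and $\|E_j^{-1}(w-w_j)\|\le r_j$ for all $w\in\mathcal B$.
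- (c) $r_j^m|\det E_j|\le2^me^{-j/(4(m+1))}$.

All three hold for $j=0$. Assume them for some $j<J$.

*The lemma applies.* The function $F$ is convex and $F\ge L$, so (6) gives
$$\langle G_j,w-w_j\rangle\le F(w)-F(w_j)\le-\epsilon_0/4\qquad(w\in\mathcal B).\tag{7}$$
By (a) and (b), $\|w^*-w_j\|\le2r_j$. Hence $\|w_j\|\le1+2r_j$ and $\|G_j\|\ge\epsilon_0/(8r_j)$. Applying (b) to antipodal points of $\mathcal B$ gives $\|E_j^{-1}\|\le r_j/\rho$. Moreover,
$$\ln q\le\frac1{2(m^2-1)}\le\frac1{m(m+1)},$$
so $2\le r_j\le2(12/\epsilon_0)^5$.

Thus the six quantities in Lemma 4.10 are at most $K=(2m/\epsilon_0)^{C_2}$, for an absolute constant $C_2$ independent of $C_*$. Fix $C_*$ so large that $H\ge8/\epsilon_0$ and that $\Delta=K^{C_1}/H$ satisfies $\Delta\le1/J$ and $2K\Delta\le\omega$. Put
$$\xi=\frac{E_j^\top G_j}{\|E_j^\top G_j\|},\qquad\widetilde w=w_j-h_jE_j\xi,\qquad\widetilde E=E_j(I-\beta\xi\xi^\top).$$
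By the lemma, $\|a_{j+1}\|\le H^{-7/2}$, and $w_{j+1},E_{j+1}$ are within $\Delta$ of $\widetilde w,\widetilde E$. Since $\|\widetilde E\|\le\|E_j\|$, this proves (a) for $j+1$.

*The ball stays in the ellipsoid.* For $w\in\mathcal B$, let $z=E_j^{-1}(w-w_j)$ and $\theta=-\langle z,\xi\rangle$. By (7) and (b), $0\le\theta\le r_j$. Since $\widetilde E^{-1}(w-\widetilde w)=(I-\beta\xi\xi^\top)^{-1}(z+h_j\xi)$,
$$\|\widetilde E^{-1}(w-\widetilde w)\|^2\le r_j^2-\theta^2+\frac{m+1}{m-1}(\theta-h_j)^2\le q^2r_j^2.$$
The last inequality holds because the middle expression is convex in $\theta$ and equals $q^2r_j^2$ at both endpoints.

Next, $\|\widetilde E^{-1}\|\le K/(1-\beta)\le2K$. So $E_{j+1}=\widetilde E(I+Y)$ with $\|Y\|\le\omega$, and $\|\widetilde E^{-1}(w_{j+1}-\widetilde w)\|\le\omega$. Hence $E_{j+1}$ is invertible and
$$\|E_{j+1}^{-1}(w-w_{j+1})\|\le\frac{qr_j+\omega}{1-\omega}\le qe^{3\omega}r_j=r_{j+1}.$$
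This proves (b).

*The volume decreases.* We have
$$(1-\beta)q^m=\frac m{m+1}\,q^{m-1}\le e^{-1/(2(m+1))}.$$
The left side of (c) is therefore multiplied by at most
$$(qe^{3\omega})^m(1-\beta)(1+\omega)^m\le e^{-1/(2(m+1))+4m\omega}=e^{-1/(4(m+1))}.$$
This completes the induction.

Comparing volumes in (b) at $j=J$ and using (c) gives $\rho^m\le2^me^{-J/(4(m+1))}$. Thus $J\le4m(m+1)\ln(12/\epsilon_0)$, contrary to the definition of $J$. □

### A.2 HINGE LOSS LOWER BOUND

*Proof of Theorem 4.3.* The number $\mu=\mathbb E_x\sigma(u\cdot x)$ does not depend on $u$, and $\mu\ge\sqrt n/4$ by Khintchine's inequality. Put $\varphi_u(x)=\sigma(u\cdot x)/\mu$. Then $0\le\varphi_u\le4\sqrt n$, and $\varphi_u(x)$ has mean $1$ in each of $u$ and $x$.

Write $f=\frac1m\sum_u\alpha_u\varphi_u$, and let $\widehat{\mathbb E}$ denote the sample average. After all rates are multiplied by one positive constant, the update is
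$$\alpha_u\leftarrow\alpha_u+\eta_t\,\widehat{\mathbb E}\big[\mathbf 1(gf_t\le1)\,g\,\varphi_u\big].$$

Each use of Hoeffding's inequality below includes a union bound over the hypercube, which the assumptions on $m$, $N$ and $2^n$ allow. First, with probability at least $0.99$,
$$0.9\le\frac1m\sum_u\varphi_u(x)\le1.1\qquad\text{for all }x.\tag{8}$$

*Case 1: $\eta_0\le10$.* Let $\theta=1/(40T)$, and choose the signs $g(x)$ independently with mean $\theta$. By Hoeffding's inequality, there is an outcome for which $\mathbb E_xg$ and all the numbers $\mathbb E_x[g\varphi_u]$ are within $\theta/100$ of $\theta$. Fix this $g$. With probability at least $0.99$ over the sample, $0\le\widehat{\mathbb E}[g\varphi_u]\le1.02\,\theta$ for all $u$.

While $|f_t|<1$ everywhere, every sample contributes to the update. By induction and (8), for all $t\le T$ we have $0\le\alpha_u\le10.2\,\theta T=0.255$ and $0\le f_t<1$. Therefore
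$$\mathcal L([f_t])=1-\frac1m\sum_u\alpha_u\mathbb E_x[g\varphi_u]\ge1-0.26\,\theta.$$
The constant function $1$ has loss at most $1-0.99\,\theta$. The excess loss is thus at least $0.73\,\theta$.

*Case 2: $\eta_0>10$.* Let $\theta=2^{-r}$ be the largest power of two not exceeding $1/(10^5\sqrt n\,T)$. The assumptions give $r\le n$. Let
$$g(x)=\mathrm{sign}(x_1+\dots+x_r+r-1).$$
Then $\mathrm{OPT}_1=0$ and $\Pr[g=-1]=\theta$.

By Markov's and Hoeffding's inequalities, with probability at least $0.98$, the fraction of negative samples is at most $100\,\theta$ and $\widehat{\mathbb E}\varphi_u\ge0.99$ for all $u$. On this event
$$\widehat{\mathbb E}[\mathbf 1(g=-1)\varphi_u]\le400\sqrt n\,\theta\le\frac1{250T}.$$
The first iteration makes every $\alpha_u$ at least $0.98\,\eta_0$. Each later iteration decreases it by at most $\eta_0/(250T)$. So $\alpha_u\ge9$ for $1\le t\le T$, and (8) gives $[f_t]\equiv1$. This predictor has loss $2\theta\ge1/(10^5\sqrt n\,T)$. The initial predictor has loss $1$. □

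### A.3 MEAN SQUARED LOSS LOWER BOUND

Say that a polynomial $Q$ *covers* $s>0$ if $|Q|\le1/2$ on a subset of $[s,2s]$ of measure at least $s/2$.

**Lemma A.1.** *Let $T\ge2$. Let $Q$ have degree at most $T$, only real roots, and $Q(0)=1$. If $0<s_{i+1}\le s_i/2$ for all $i$, then $Q$ covers at most $C_3\log T$ of the $s_i$, where $C_3$ is an absolute constant.*

*Proof.* Let $V(s)=\ln2+\sum_z\ln(1+s/|z|)$, where the sum is over the roots of $Q$ with multiplicity. Suppose $Q$ covers $s$, and let $I\subseteq[s,2s]$ be the set on which $|Q|\le1/2$. For a root $z$, put $\nu=s/|z|$. For an absolute constant $C_0$,
$$\frac1{|I|}\int_I\ln|1-\lambda/z|\,d\lambda\ge\ln(1+\nu)-C_0\frac\nu{1+\nu}.\tag{9}$$
To check this we may take $z>0$, since replacing $z$ by $|z|$ does not increase the left side. For $\nu\le1/4$, the integrand is at least $-4\nu$. For $\nu\ge2$, it is at least $\ln(\nu-1)\ge\ln(1+\nu)-\ln3$. For the remaining $\nu$, the integral $\int_1^2\big|\ln|1-\nu t|\big|\,dt$ is uniformly bounded, and $|I|\ge s/2$.

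Summing (9) over the roots gives
$$V(s)\le C_0\,sV'(s)\le C_0T.$$
The function $sV'(s)$ is nondecreasing, so
$$V(2s)\ge V(s)+(\ln2)\,sV'(s)\ge\big(1+(\ln2)/C_0\big)V(s).$$
Also $V$ is nondecreasing and at least $\ln2$. If $j\ge1$ of the $s_i$ are covered, it follows that $(\ln2)(1+(\ln2)/C_0)^{j-1}\le C_0T$. □

*Proof of Theorem 4.4.* Let $l=\lceil C_4\log T\rceil\le n$ for a large constant $C_4$. Choose linearly independent points $x_1,\dots,x_l$ of the hypercube. We will give them probabilities $\pi_i>0$ and labels $y_i\in[-1/2,1/2]$. Any such labels agree with a linear function, so $\mathrm{OPT}_1=0$.

Let $\Sigma_{ij}=\sum_e\phi_e(x_i)\phi_e(x_j)$, $P=\mathrm{diag}(\pi)$ and $A=P^{1/2}\Sigma P^{1/2}$. Identify $f_t$ with its vector of values at the $x_i$. Then $f_{t+1}=f_t-2\eta_t\Sigma P(f_t-y)$, and so
$$\mathcal L(f_t)=\|Q_t(A)P^{1/2}y\|^2,\qquad Q_t(\lambda)=\prod_{i<t}(1-2\eta_i\lambda).$$
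We claim that $\pi$ can be chosen with $\pi_{\min}\ge e^{-O(l)}$ so that
$$\text{for every }t\le T,\text{ some eigenvalue }\lambda\text{ of }A\text{ has }|Q_t(\lambda)|>1/2.\tag{10}$$

The claim implies the theorem. Let $P^{1/2}y$ be $\frac12\sqrt{\pi_{\min}/l}$ times the sum of an orthonormal eigenbasis of $A$. Then $|y_i|\le1/2$ and $\mathcal L(f_t)\ge\pi_{\min}/(16l)$. If truncation changes some $f_t(x_i)$, then $\mathcal L([f_t])\ge\pi_{\min}/4$. In either case $\mathcal L([f_t])\ge T^{-C}$.

It remains to prove the claim. If $\Sigma$ is singular, uniform $\pi$ satisfies (10), because $Q_t(0)=1$. Otherwise, Cholesky factorization with diagonal pivoting lets us reorder the points so that $\Sigma=U\,\mathrm{diag}(d_i)\,U^\top$. Here $d_1\ge\dots\ge d_l>0$, and $U$ is unit lower triangular with $|U_{ij}|\le1$.

For $i\ge2$ let $\pi_i=b_i10^{-4(i-1)}$ with $b_i\in[1/2,4]$, and let $\pi_1=1-\sum_{i\ge2}\pi_i\ge1/2$. Then
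$$A=\widetilde U\,\mathrm{diag}(\pi_id_i)\,\widetilde U^\top,\qquad\widetilde U=P^{1/2}UP^{-1/2}.$$
For $i>j$ we have $|\widetilde U_{ij}|\le\sqrt8\cdot10^{-2(i-j)}$, so $\|\widetilde U-I\|\le\sqrt8/99<0.03$. By the Courant–Fischer theorem, the $i$th largest eigenvalue $\lambda_i$ of $A$ lies between $0.9\,\pi_id_i$ and $1.1\,\pi_id_i$.

Put $s_i=10^{-4(i-1)}d_i$. The eigenvalues depend continuously on $(b_2,\dots,b_l)$. We have $\lambda_i<s_i$ when $b_i=1/2$, and $\lambda_i>2s_i$ when $b_i=4$. The Poincaré–Miranda theorem states that a continuous map from a box to Euclidean space of the same dimension has a zero if each coordinate has opposite signs on the corresponding pair of faces. Hence $(\lambda_2,\dots,\lambda_l)$ attains every value in $\prod_{i\ge2}[s_i,2s_i]$.

Choose this value uniformly at random. For fixed $t$, Lemma A.1 shows that $|Q_t(\lambda_i)|\le1/2$ holds for all $i\ge2$ with probability at most $2^{-(l-1-C_3\log T)}$. For large $C_4$ this is less than $1/(T+1)$. A union bound over $t\le T$ gives a choice satisfying (10). □
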